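# A SHORT PROOF OF MURTY'S THEOREM ON PARAMETRIC LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

We give a short proof that Murty's parametric linear program with $n$ equations and $2n$ variables has $2^n$ optimality intervals, and that the parametric simplex algorithm passes through them in $2^n-1$ pivot steps. The proof includes all of Murty's assertions on uniqueness, nondegeneracy and the order of the bases, and it computes no tableau.

*Key words:* Parametric Linear Program, Simplex Algorithm, Exponential Lower Bound, Gray Code.

## 1. Introduction

Let $A$ be an $m\times p$ matrix of rank $m$, and for real $\lambda$ put

$$f(\lambda)=\min\{cx : Ax=b+\lambda b^*,\ x\ge 0\}. \tag{1}$$

The *optimality interval* of a basis is the set of $\lambda$ at which it is both primal and dual feasible. The parametric simplex algorithm keeps a basis up to the end of its optimality interval. There it selects a basic variable that is about to become negative and removes it by a dual simplex pivot step. Write $\phi(A,b,b^*,c)$ for the number of linear pieces of $f$.

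Murty [10] gave a class of problems with $m=n$, $p=2n$ and $\phi=2^n$, and described the entire run of the algorithm on them. His proof follows the algorithm through the first half of its run, calculates the tableau in the middle, and recognizes a smaller problem of the class inside that tableau.

Exponential examples of this kind also come from the networks of Zadeh [11] and the deformed cubes of Goldfarb [6] and of Amenta and Ziegler [1]. Gärtner, Helbling, Ota and Takahashi [5] give an elementary proof for the Klee–Minty cube. They find its vertices and edge directions, choose a parameter value for each vertex, and determine the sign of the objective along each edge. Another route, due to Ben-Tal and Nemirovski [3] and developed by Kaibel and Pashkovich [7], uses repeated reflections to obtain a polygon with exponentially many vertices as a projection. These papers treat other data, and do not give Murty's description of the run.

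Here we solve Murty's problem directly for each fixed $\lambda$. One exchange shows that two of the variables cannot both be positive at an optimum. This fixes their values, and what remains is the previous problem of the class with the parameter line folded in half. The optimum is therefore unique, and we know which of its variables are positive. All the assertions about bases, relative costs, slopes and pivots follow from this without computing a dual solution, an edge direction or a convex hull. We use only textbook facts about linear programs [4].

The ingredients have precedents. The problems, the order of the bases and the recursion on $n$ are Murty's. Folding is the idea behind [3, 7], and it appears as the iterated tent map in the formulations of [2] and the parametric quadratic programs of [8]. The exchange is an instance of the mechanism by which Mangasarian [9] solves certain complementarity problems as linear programs. Our contribution is to combine the exchange with the fold so that the analysis of tableaus becomes unnecessary.

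## 2. Murty's problems

For $n\ge1$, the $n$th problem, denoted $P_n(\lambda)$, is

$$
\begin{aligned}
\text{minimize}\quad & \theta=\sum_{i=1}^n 4^{\,n-i}z_i,\\
\text{subject to}\quad & w_i-z_i-2\sum_{j<i}z_j=2^{\,n+1-i}-\lambda \qquad (i=1,\dots,n),\\
& w\ge0,\quad z\ge0 .
\end{aligned}
\tag{2}
$$

This is problem (2) of [10], written row by row. It is feasible for every $\lambda$, since we may take all $z_i=|\lambda|$ and solve for $w$. As $\theta\ge0$, an optimum always exists.

A *complementary vector* lists one variable from each of the pairs $(w_1,z_1),\dots,(w_n,z_n)$.

## 3. The sequence of vectors and intervals

We order the complementary vectors as $V_0,\dots,V_{2^n-1}$. For $n=1$, take $V_0=(w_1)$ and $V_1=(z_1)$. For $n\ge2$, let $v_0,\dots,v_{2^{n-1}-1}$ be the sequence for $n-1$, written in the pairs $2,\dots,n$, and set

$$V_k=(w_1,v_k),\qquad V_{2^n-1-k}=(z_1,v_k)\qquad(0\le k<2^{n-1}). \tag{3}$$

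This is the order used in [10], namely the reflected Gray code. By induction from (3), $V_0=(w_1,\dots,w_n)$ and consecutive vectors differ in exactly one position.

With $V_k$ we associate the interval $J_k=[2k,2k+2]$, except that the first interval is extended to $-\infty$ and the last to $+\infty$. Thus the intervals, in order, are

$$(-\infty,2],\ [2,4],\ \dots,\ [2^{n+1}-4,\,2^{n+1}-2],\ [2^{n+1}-2,\,\infty).$$

## 4. An example

Take $n=3$ and $\lambda=11$. The proof below finds the optimum by folding the parameter at $8$, $4$ and $2$ in turn.

Since $11$ exceeds $8$ by $3$, we get $z_1=3$, and the parameter folds to $5$. This exceeds $4$ by $1$, so $z_2=1$, and the parameter folds to $3$. This exceeds $2$ by $1$, so $z_3=1$. The positive variables form $V_5=(z_1,z_2,z_3)$, and $11$ lies in $J_5=[10,12]$.

On the eight intervals $J_0,\dots,J_7$ the slopes of $f$ are $0,1,3,4,12,13,15,16$.

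## 5. The main theorem

**Theorem** (Murty [10]). *Let $n\ge2$. The vector $(w_1,\dots,w_n)$ is the only optimal basic vector of (2) at $\lambda=0$, and the parametric simplex algorithm started there behaves as follows.*

(i) *It visits exactly the basic vectors $V_0,V_1,\dots,V_{2^n-1}$, in this order.*

(ii) *The optimality interval of $V_k$ is $J_k$, and the slope of $f$ increases strictly from each interval to the next.*

(iii) *In each of its tableaus, every nonbasic variable has a positive relative cost.*

(iv) *For $\lambda$ in the interior of $J_k$, the basis $V_k$ is primal and dual nondegenerate, and no other basis is optimal.*

(v) *It stops after $2^n-1$ pivot steps.*

**Proof.** We first establish the following, by induction on $n\ge1$.

*Claim: For every $\lambda$, the problem $P_n(\lambda)$ has exactly one optimal solution $x(\lambda)$. A variable is positive in $x(\lambda)$ if and only if it belongs to every $V_k$ with $\lambda\in J_k$.*

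Write $t^+=\max(t,0)$. For $n=1$ the only optimum is $w_1=(2-\lambda)^+$, $z_1=(\lambda-2)^+$, as claimed.

Let $n\ge2$, take any optimal solution, and put $\varepsilon=\min(w_1,z_1)$. Subtract $\varepsilon$ from $w_1$ and $z_1$, and add $2\varepsilon$ to each of $z_2,w_3,\dots,w_n$. All constraints of (2) still hold, and $\theta$ falls by $(4^{n-1}-2\cdot4^{n-2})\varepsilon$. Hence $\varepsilon=0$, and the first equation gives

$$w_1=(2^n-\lambda)^+,\qquad z_1=(\lambda-2^n)^+ .$$

With these values fixed, what remains of (2) is $P_{n-1}(\mu)$ in the pairs $2,\dots,n$, up to a constant in the objective, where

$$\mu=\lambda-2z_1=\min(\lambda,\ 2^{n+1}-\lambda).$$

The other variables must form the unique optimum of $P_{n-1}(\mu)$, so $x(\lambda)$ is unique. The induction hypothesis and (3) now give its positive variables.

- If $\lambda<2^n$, then $w_1>0=z_1$ and $\mu=\lambda$. To the left of $2^n$ the two problems have the same intervals, and $V_k=(w_1,v_k)$.
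- If $\lambda>2^n$, then $z_1>0=w_1$ and $\mu=2^{n+1}-\lambda$. This reflection takes $J_{2^n-1-k}$ to $J_k$, and $V_{2^n-1-k}=(z_1,v_k)$.
- If $\lambda=2^n$, then $w_1=z_1=0$, and $\mu$ lies only in the last interval of $P_{n-1}$, with vector $v$, say. The two intervals containing $\lambda$ have the vectors $(w_1,v)$ and $(z_1,v)$.

This proves the Claim.

*Bases.* Let $\lambda$ be interior to $J_k$, so that the positive variables of $x(\lambda)$ are the $n$ variables of $V_k$. A unique optimum is an extreme point. Hence $V_k$ is a primal nondegenerate basis, and no other basis yields $x(\lambda)$. By nondegeneracy, raising any one nonbasic variable slightly gives another feasible solution, which by uniqueness costs more. So all nonbasic relative costs of $V_k$ are positive. This proves (iv) and the assertion about $\lambda=0$.

The optimality interval of $V_k$ is closed and contains the interior of $J_k$. By (iv) it contains no interior point of another $J_l$, so it equals $J_k$. In particular, $f$ is affine on $J_k$.

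*Slopes.* Let $1\le k<2^n$. By the Claim, $x(2k)$ has exactly $n-1$ positive variables, those common to $V_{k-1}$ and $V_k$. The average of $x(2k-1)$ and $x(2k+1)$ is feasible at $\lambda=2k$ and has $n+1$ positive variables, so it is not optimal. Therefore

$$f(2k)-f(2k-1)<f(2k+1)-f(2k).$$

The two sides are the slopes on $J_{k-1}$ and $J_k$. This proves (ii).

*Pivots.* Suppose that the algorithm reaches $\lambda=2k$ with the basis $V_{k-1}$. Exactly one basic variable is zero there, so that variable must leave. The problem is feasible beyond $2k$, so a dual simplex pivot step is available.

Any such step preserves dual feasibility and the solution at $2k$. The entering variable is positive for $\lambda>2k$, since it equals the negative value of the leaving variable divided by the negative pivot element. The other $n-1$ basic variables are positive at $2k$, and hence just beyond it. The new basis is thus optimal just beyond $2k$, and by (iv) it is $V_k$.

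Since $J_0$ extends to $-\infty$ and $J_{2^n-1}$ to $+\infty$, there are no other pivot steps. This proves (i) and (v). The relative costs of each $V_k$ were shown above to be positive, so (iii) holds as well. ∎

**Corollary 1.** *For the data of the $n$th problem, $n\ge2$, we have $\phi=2^n$.*

**Proof.** By (ii), $f$ is affine on each of the $2^n$ intervals $J_k$, and the slopes are all different. ∎

**Corollary 2.** *No algorithm that solves (1) by listing the linear pieces of $f$ has a worst case running time polynomial in $p$, or in the bit length of the data.*

**Proof.** The $n$th problem has $p=2n$ and is described by $O(n^2)$ bits, while its list has $2^n$ entries. ∎

**Note.** The dual of (2) is the parametric cost problem

$$\text{maximize }\sum_{i=1}^n(\lambda-2^{\,n+1-i})\,y_i\quad\text{subject to}\quad y_i+2\sum_{j>i}y_j\le4^{\,n-i}\ \ (i=1,\dots,n),\quad y\ge0 .$$

It has the same optimal value $f(\lambda)$, so the corollaries carry over to parametric costs. The substitution $\lambda=2^{n+1}t$ places all breakpoints in $0<t<1$, so they also hold when the parameter is confined to $[0,1]$. Both consequences are noted in [10].

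The proof also shows what is needed of the costs. The theorem holds, by the same argument, for any objective $\sum c_iz_i$ with $c_n>0$ and $c_i>2c_{i+1}$ for $i<n$.

## References

[1] N. Amenta and G.M. Ziegler, "Deformed products and maximal shadows of polytopes", in: *Advances in discrete and computational geometry*, Contemporary Mathematics 223 (American Mathematical Society, Providence, RI, 1999) 57–90.

[2] B. Beach, R. Hildebrand and J. Huchette, "Compact mixed-integer programming relaxations in quadratic optimization", arXiv:2011.08823 (2020).

[3] A. Ben-Tal and A. Nemirovski, "On polyhedral approximations of the second-order cone", *Mathematics of Operations Research* 26 (2001) 193–205.

[4] G.B. Dantzig, *Linear programming and extensions* (Princeton University Press, Princeton, NJ, 1963).

[5] B. Gärtner, C. Helbling, Y. Ota and T. Takahashi, "Large shadows from sparse inequalities", arXiv:1308.2495 (2013).

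[6] D. Goldfarb, "Worst case complexity of the shadow vertex simplex algorithm", Technical Report, Columbia University (1983).

[7] V. Kaibel and K. Pashkovich, "Constructing extended formulations from reflection relations", arXiv:1011.3597 (2010).

[8] X. Li, K. Liu and K. You, "APX-hardness of computing Lipschitz constants for multi-parametric quadratic programs", arXiv:2606.03862 (2026).

[9] O.L. Mangasarian, "Linear complementarity problems solvable by a single linear program", *Mathematical Programming* 10 (1976) 263–270.

[10] K.G. Murty, "Computational complexity of parametric linear programming", *Mathematical Programming* 19 (1980) 213–219.

[11] N. Zadeh, "A bad network problem for the simplex method and other minimum cost flow algorithms", *Mathematical Programming* 5 (1973) 255–266.
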